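# The Best State Can Be Worse than the Last: Sharp PAC Complexity of Restarted Langevin in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns a selection step in global optimization: *In high dimension, is the lowest state visited by Langevin dynamics a good place to start gradient descent?*

The best-state method of Kontoyiannis and Meyn makes this choice. For a fixed objective it attains failure probability $\delta$ with work nearly linear in $L=\log(1/\delta)$. We determine its optimal work, on a logarithmic scale, for separable objectives of Rastrigin type in growing dimension $d$.

Let $D$ be the ratio of the energy barrier to the attraction margin. When $L=o(d)$ the work is $(d^D\delta^{-D-1})^{1+o(1)}$, and restart gives no improvement. Descending from the *last* state of a single trajectory is cheaper by a factor $1/\delta$ on this scale. Descending from the last state of every trajectory costs only $d^{D+o(1)}L$. When $L$ is proportional to $d$ we obtain the exact work exponent. It saturates at an explicit value as $L/d\to\infty$, which determines the optimal temperature. For the Rastrigin objective this temperature is asymptotically about $24.3/d$.

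## 1 Introduction

A Langevin–gradient method for an objective $\Gamma:\mathbb R^d\to\mathbb R$ runs $N$ independent copies of
$$dX_t=-\nabla\Gamma(X_t)\,dt+\sqrt{2\varrho}\,dB_t,\qquad 0\le t\le T .$$
It then *quenches* one or more of the states obtained, by following the gradient flow for a time $T_{\rm GD}$. The output $\widehat X$ is $(\varepsilon,\delta)$-PAC if $\mathsf P\{\Gamma(\widehat X)-\min\Gamma>\varepsilon\}\le\delta$. We compare three rules from [KM].

> **Best state** ($\mathsf{LG}^{\rm RM}_{\varrho,N}$). Quench the state of least objective value over all trajectories and all times. The work is $NT+T_{\rm GD}$.
>
> **Last state** ($\mathsf{LG}_{\varrho,1}$). Run one trajectory and quench $X_T$. The work is $T+T_{\rm GD}$.
>
> **All last states** ($\mathsf{LG}_{\varrho,N}$). Quench all $N$ terminal states and return the best result. The work is $N(T+T_{\rm GD})$.

The first rule is preferred in [KM]. It needs only one quench, and it succeeds once any trajectory drops below the second-lowest local minimum. In high dimension, however, such a drop is a very rare event. Until it occurs, the rule must recognize the correct basin from objective values that are mostly thermal energy. We ask how well it does so.

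### 1.1 Assumptions

**Assumption 1.1.** The objective is $\Gamma(x)=\sum_{i=1}^d g(x_i)$, and the following hold.

**(i)** The function $g$ is even and $C^2$, with $g(0)=0$, $|g''|\le\ell$ and $\liminf_{z\to\infty}g'(z)/z>0$. Its critical points are non-degenerate.

**(ii)** There are $0<s<m$ with $g'>0$ on $(0,s)$ and $g'<0$ on $(s,m)$. The point $m$ is the unique minimizer of $g$ on $[s,\infty)$, and $\eta:=g(m)>0$.

**(iii)** The first side well is the deepest:
$$E':=\sup_{m\le y\le z}[g(y)-g(z)]\ <\ E:=g(s)-g(m).$$

**(iv)** The initial coordinates of all trajectories are i.i.d. with a compactly supported law $\nu$, where $\nu([-y,y])=O(y)$, $\nu\{\pm s\}=0$ and $\nu\{|z|\ge m\}>0$. ∎

In the terminology of [KM], $\eta$ is the attraction margin and $E$ is the dominant energy barrier. Put
$$D=E/\eta,\qquad p=\nu([-s,s])<1,\qquad L=\log(1/\delta),\qquad \Lambda=\log(d/\delta).$$
The Rastrigin objective satisfies (i)–(iii); see Appendix B. Part (iv) allows a uniform start on $[-R,R]^d$ with $R>m$, or a deterministic start $(z,\dots,z)$ with $z\ge m$.

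### 1.2 Complexity

Fix an accuracy $\varepsilon\in(0,\eta)$ and an arbitrary temperature ceiling $\bar\varrho<\infty$. Let $\mathcal C^{\rm RM}$, $\mathcal C^{\rm last}$ and $\mathcal C^{\rm all}$ be the infimum of the work of each rule over all PAC designs with $0<\varrho\le\bar\varrho$ and $T\ge1$. Limits are taken as $d\to\infty$, with $\delta=\delta_d\le1/2$.

**Theorem 1.2 (Moderate confidence).** *If Assumption 1.1 holds and $L=o(d)$, then*
$$\log\mathcal C^{\rm RM}=D\log d+(D+1)L+o(\Lambda).$$
*This is attained with $N=1$ and $\varrho\sim\eta/\Lambda$. In every PAC design with $\log(NT)=O(\Lambda)$, the length of each single run satisfies $\log T\ge D\log d+(D+1)L-o(\Lambda)$.*

Higher confidence requires some notation. Let $I(r)=\frac12(r-1-\log r)$ on $(0,1]$, with $I=\infty$ on $(-\infty,0]$. For $w\ge0$ let $r(w)\in(0,1]$ solve $I(r)=w$, and define
$$\psi(y,w)=\min\{y,\ w-Dy\}+I(r(w)-2y)-w,\qquad \Psi(w)=\max_{0\le y\le w/D}\psi(y,w).\tag{1}$$
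Let $w^\star$ be the solution of $r(w)=2w/D$. Then $\Psi$ is an increasing bijection from $[0,w^\star]$ to $[0,\infty]$; see Section 2.2.

**Theorem 1.3 (High confidence).** *If Assumption 1.1 holds, $L/d\to\lambda\in(0,\infty]$ and $\log L=o(d)$, then*
$$\frac1d\log\mathcal C^{\rm RM}\longrightarrow\min\{\Psi^{-1}(\lambda),\ \log(1/p)\}.$$
*If $\lambda=\infty$ and $w^\star<\log(1/p)$, then every sequence of PAC designs attaining this exponent has $\varrho\sim E/(w^\star d)$.*

### 1.3 Contributions

**Reversal of the ranking.** The best-state rule has the worst dependence on confidence among the three rules when $L=o(d)$. This is compatible with [KM], whose bounds concern $\delta\to0$ at fixed $d$.

**The work–confidence tradeoff.** The two theorems give matching upper and lower bounds, optimized jointly over temperature, run length and number of restarts.

**Resolution of the running minimum.** Lemma 3.2 shows that a time interval which nearly attains the minimum has a comparable probability of attaining it by a clear margin. The proof uses neither stationarity nor mixing.

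### 1.4 Related work

The closest work is that of Kontoyiannis and Meyn [KM], who introduce the rules above and bound their work for a fixed objective; see also Dong and Tong [DT]. They prove that the barrier and the spectral gap of the Rastrigin objective do not depend on $d$, and they observe that the work nevertheless grows rapidly. Their analysis of dimension treats independent Gibbs samples, without quenching or simulation cost.

For separable objectives, Herman et al. [H+] and Ozgul et al. [O+] obtain exponential costs at a fixed noise level of order $\varepsilon/d$. The latter also show that annealing succeeds in polynomial time with probability $2/3$. These results do not concern selection of a state for quenching. Ratios of barriers to energy gaps are classical complexity exponents in annealing [Ca]. Our benchmark, Proposition 2.1, is a routine result of this kind.

Boese and Kahng [BK] compare best-so-far and terminal states by their own objective values. Under that criterion the best state can never be worse, so the reversal found here depends on the quench. The splitting of energy into a basin level and a thermal part is due to Stillinger and Weber [SW]. Comparing states only after quenching is the principle behind basin hopping [WD].

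Two ideas in the proofs have other origins. The shift in Lemma 3.2 is a path-space analogue of the argument that "report noisy max" is differentially private [DR]. The time translation in Lemma 3.3 follows Samorodnitsky and Shen [SS], who study the location of extrema of stationary processes.

## 2 Langevin–gradient methods

### 2.1 Exploration and exploitation

Let $a\in(0,s)$ solve $g(a)=\eta$, so that $g<\eta$ exactly on $(-a,a)$. The gradient flow acts on each coordinate separately, which gives two facts.

- A quench from a state with some $|x_i|>s$ fails, since $\Gamma\ge\eta$ along the flow.
- A quench from $[-a,a]^d$ succeeds with $T_{\rm GD}=O(\log(d/\varepsilon))$, since $(g')^2\ge\mu g$ on $[-a,a]$ for some $\mu>0$.

This value of $T_{\rm GD}$ is negligible in every bound below. Our failure and success events will concern *all* minimizers of $\Gamma$ along the trajectories, so tie-breaking plays no role.

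### 2.2 Complexity comparisons

**Proposition 2.1.** *Under Assumption 1.1, for any sequence $\delta\le 1/2$,*
$$\mathcal C^{\rm last}=(d/\delta)^{D+o(1)},\qquad \mathcal C^{\rm all}=d^{D+o(1)}L .$$

For $L=o(d)$ the comparison is as follows, up to factors $(d/\delta)^{o(1)}$.

| Rule | Optimal work | Details |
|---|---|---|
| Best state, any $N$ | $d^D\,\delta^{-D-1}$ | Theorem 1.2 |
| Last state | $d^D\,\delta^{-D}$ | Proposition 2.1 |
| All last states | $d^D\log(1/\delta)$ | Proposition 2.1 |

The three exponents agree for fixed $\delta$. They separate as soon as $\delta$ is polynomially small in $d$.

**Interpretation.** Unless the work is exponential in $d$, the best state behaves, on this scale, like a state taken at a random time from a random trajectory. Additional trajectories therefore do not improve confidence. Moreover, a random time may fall in the burn-in period. To make this event have probability at most $\delta$, each run must be $1/\delta$ times longer than its burn-in.

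**Properties of $\Psi$.** The quantity
$$I(r(w)-2y)-w=\tfrac12\int_{r(w)-2y}^{r(w)}(1/u-1)\,du\tag{2}$$
is increasing in both $w$ and $y$, and convex in $y$. Hence the maximum in (1) is attained at $y=w/(D+1)$ or at $y=w/D$. It follows that $\Psi$ is continuous and strictly increasing on $[0,w^\star)$, and diverges at $w^\star$. Also $\Psi(w)\sim w/(D+1)$ as $w\downarrow0$, in agreement with Theorem 1.2.

### 2.3 The Rastrigin objective

For $g(z)=10+z^2-10\cos2\pi z$ we have $E\approx19.256$ and $\eta\approx0.995$. Thus $D\approx19.35$ and $w^\star\approx0.792$. A uniform start on $[-5.12,5.12]^d$ has $\log(1/p)\approx2.32>w^\star$. For $\lambda=\infty$ the optimal work therefore grows like $2.21^d$, at temperature $24.3/d$.

For $d=10$ and $\delta=0.05$, the experiments in [KM] find an optimal temperature near $2.2$, where their nominal rule gives about $23$. The formula $24.3/d$ gives $2.4$, and the design of Section 3.4 with $\lambda=0.3$ gives about $3.4$. This agreement is only suggestive, since our results ignore subexponential factors.

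## 3 Low Temperature Approximations

### 3.1 General theory

**Notation.** Write $\beta=1/\varrho$. The constants $c,C$ do not depend on $d$ or on the design. Let $\xi$ be one coordinate of one trajectory, $\pi\propto e^{-\beta g}$ its invariant law, and $\zeta_y=\inf\{t:|\xi_t|\le y\}$. A coordinate is *trapped* on an interval if $|\xi|>s$ throughout it.

The spectral gap of $\xi$ is $\mathsf{gap}=e^{-\beta(E+o(1))}$ as $\beta\to\infty$. This is a result of Jacquot and Miclo, stated in [KM, Thm. 4.5]. For small $\kappa\in(0,E-E')$ put
$$t_{\rm mix}=\beta^2/\mathsf{gap}=e^{\beta(E+o(1))},\qquad T_\kappa=e^{\beta(E-\kappa)} .$$
With $\mathcal L$ the generator and $f\ge0$ of class $C^2$, Itô's formula and optional stopping give
$$\mathsf P\Big\{\max_{[t,t+1]}f(X)\ge1\Big\}\le\mathsf E f(X_t)+\int_t^{t+1}\mathsf E(\mathcal Lf)_+(X_u)\,du .\tag{3}$$

#### Scalar estimates

The following lemma is proved in Appendix A.

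**Lemma 3.1.** *For all $\varrho\le\bar\varrho$ and $t\ge0$:*

**(i)** *$\mathsf P\{\max_{[t,t+1]}g(\xi)\ge K\}\le e^{\beta(C-cK)}$. In stationarity this probability is at most $C_\kappa e^{-(1-\kappa)\beta K}$.*

**(ii)** *$\mathsf P\{\xi\text{ is trapped on }[t,t+1]\}\ge ce^{-\beta\eta}$. Also $\sup_\varrho\mathsf P\{\zeta_s\le t\}\to p$ as $t\downarrow0$.*

*As $\beta\to\infty$:*

**(iii)** *$\mathsf P_\pi\{\zeta_0>t_{\rm mix}\}\le e^{-\beta^2}$ and $\mathsf P\{\zeta_0>t_{\rm mix}\}\le e^{C\beta-\beta^2}$.*

**(iv)** *Uniformly for $z$ in compact subsets of $(-s,s)$, we have $\mathsf P_z\{\zeta_0>\beta^2\}\to0$. Uniformly also in $t\ge\beta^2$, the law of $|\xi_t|$ under $\mathsf P_z$ is within $o(1)$ of stationarity in total variation.*

**(v)** *$\mathsf P\{\zeta_s\le4T_\kappa\}\to p$, $\ \mathsf P_m\{\zeta_s\le4T_\kappa\}\to0$, and $\sup_{t\le4T_\kappa}\mathsf P_m\{g(\xi_t)>\eta+\kappa\}\to0$.*

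**(vi)** *For every $A$, uniformly in $t$, the probability that $|\xi|$ avoids both $0$ and $m$ on $[t,t+T_\kappa]$ is $O(e^{-A\beta})$.*

We record two consequences.

**Trapping.** For $t\ge T_\kappa$, let $V_t$ be the event that $|\xi|$ visits $m$ during $[t-T_\kappa,t]$. By (vi), $\mathsf P\{\zeta_0>t,\ V_t^c\}=O(e^{-A\beta})$. By (v), given $V_t$, with probability $1-o(1)$ the coordinate is trapped on $[t,t+3T_\kappa]$ and has $g\le\eta+\kappa$ at any prescribed time in that interval.

**Mixing.** Couple two copies of the diffusion $|\xi|$ by running them independently until they meet, and together afterwards. This preserves order, and they have met once the larger copy hits $0$. By (iii), the paths of $\Gamma$ on $n$ intervals of a stationary trajectory, separated by gaps of length $t_{\rm mix}$, are within $2nde^{-\beta^2}$ of independent in total variation.

#### Resolution of the running minimum

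Fix a small $t_*>0$. Cut the time axis $[0,T]$ of each trajectory into *cells* of equal length $h\in[h_0/2,h_0]$, where $h_0\le\min\{t_*/2,1/10\}$. The index $j$ runs over the cells $Q_j$ of all trajectories. The *window* $Q_j^+$ is $Q_j$ extended by $h$ on each side. A cell is *late* if its window begins at or after time $t_*$, so all other cells lie in $[0,2t_*]$. Define
$$\Delta_j=\min_{Q_j}\Gamma(X)-\inf_{\text{outside }Q_j^+}\Gamma(X),$$
where the infimum is over times in $[0,T]$ and includes all other trajectories.

If $Q_j$ contains a minimizer, then $\Delta_j\le0$. If $\Delta_j<0$, then all minimizers lie in $Q_j^+$. Consequently
$$\sum_j\mathbf 1\{\Delta_j<0\}\le4 .\tag{4}$$
Let $\mathcal F$ be generated by the coordinates $i\le d/2$ of all trajectories.

**Lemma 3.2.** *Given $A$ and $t_*$, there are $h_0,c,C>0$ with the following property. If $0<K\le cd/\beta$ and $0<\omega\le Ad$, then for every late cell*
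$$\mathsf P\{\Delta_j\le K\mid\mathcal F\}\le e^{\gamma}\,\mathsf P\{\Delta_j\le-2K\mid\mathcal F\}+3e^{-\omega},\qquad \gamma=C\Big(\frac{\beta^2K^2}{d}+\beta K\sqrt{\frac\omega d}\Big).$$
*The bound also holds if $\Delta_j$ is defined using $\Gamma-g(x_1)$. For stationary trajectories it holds for every cell.*

**Proof.** Let $Y$ consist of the coordinates $i>d/2$ of the trajectory containing $Q_j$. Let $\Phi(Y)$ be their contribution to $\Gamma$, and $B$ their driving noise. Write $Q_j^+=[t_0,t_0+3h]$ and $G=\nabla\Phi(Y_{t_0})$. In the stationary case, first extend the trajectory to negative times.

*Step 1: the gradient is large.* Condition on $\xi_{t_0-t_*}$, and let $x_t$ be the scalar gradient flow from that point. The process $Z=(\xi-x)/\sqrt{2\varrho}$ has unit noise and drift bounded by $\ell|Z|$. Its relative entropy with respect to Wiener measure, over a time $t_*$, is therefore bounded uniformly in $\varrho$ and in the starting point.

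The critical points of $g$ are finitely many and non-degenerate. So the event $|g'(\xi_{t_0})|\le y\sqrt\varrho$ confines $Z_{t_0}$ to a set of Lebesgue measure $O(y)$. By the entropy bound, its probability tends to zero uniformly as $y\downarrow0$. A binomial estimate now gives $c_1>0$ with
$$\mathsf P\{\|G\|^2<c_1\varrho d\}\le e^{-Ad}.$$

*Step 2: a small shift lowers the objective.* There is $C_1=C_1(A)$ such that $\|B_t-B_{t_0}\|\le C_1\sqrt{hd}$ on $[t_0,t_0+2h]$, except with probability $e^{-Ad}$. Off the two exceptional events, Gronwall's inequality gives, for $t\in Q_j$ and $h_0$ small,
$$\|\nabla\Phi(Y_t)-G\|\le\ell e^{2\ell h}\big(2h\|G\|+C_1\sqrt{2\varrho hd}\big)\le\|G\|/4 .$$
Put $v=-6KG/\|G\|^2$ if $\|G\|^2\ge c_1\varrho d$, and $v=0$ otherwise. Taking $c=c_1/(12\ell)$, we obtain on $Q_j$
$$\Phi(Y_t+v)-\Phi(Y_t)\le-\tfrac92K+18\ell K^2/\|G\|^2\le-3K .$$
Let $\phi$ be the trapezoid equal to $1$ on $Q_j$ and to $0$ off $Q_j^+$. Set $\widetilde Y=Y+\phi v$, and let $\widetilde\Delta_j$ be the resulting value of $\Delta_j$. Off the exceptional events, $\widetilde\Delta_j\le\Delta_j-3K$.

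*Step 3: the cost of the shift.* The process $\widetilde Y$ solves the Langevin equation driven by $B+\int u\,dt$, where
$$\sqrt{2\varrho}\,u=\dot\phi v+\nabla\Phi(\widetilde Y)-\nabla\Phi(Y).$$
This drift is adapted, and $\int\|u\|^2dt\le\alpha^2:=C\beta^2K^2/d$. Hence $\int u\cdot dB\le\alpha\sqrt{2\omega}$ except with probability $e^{-\omega}$. By Girsanov's theorem,
$$\mathsf P\{\Delta_j\le-2K\mid\mathcal F\}\ge e^{-\alpha^2/2-\alpha\sqrt{2\omega}}\Big(\mathsf P\{\widetilde\Delta_j\le-2K\mid\mathcal F\}-e^{-\omega}\Big).$$
Combine this with Step 2, noting that $Y$ is independent of $\mathcal F$. ∎

**Lemma 3.3.** *For $N$ independent stationary trajectories, each cell contains a minimizer with probability at least $e^{-2}h/(NT)$.*

**Proof.** Extend the trajectory of the given cell to $[-T,2T]$. Let $M_-,M_0,M_+$ be the minima of $\Gamma$ on its three consecutive intervals of length $T$. Let $M_*$ be the minimum over the other trajectories, with $M_*=\infty$ if $N=1$. Put $F_x(y)=\mathsf P_x\{\min_{[0,T]}\Gamma(X)\ge y\}$. The Markov property and reversibility give
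$$\mathsf P\{M_0\le M_-\wedge M_+\wedge M_*\}=\mathsf E\big[F_{X_0}(M_0)\,F_{X_T}(M_0);\ M_0\le M_*\big].$$
Given $X_0$, the variable $M_0$ has tail function $F_{X_0}$. So $F_{X_0}(M_0)$ stochastically dominates a uniform variable. This remains true conditionally on $M_0\le M_*$, because $F_{X_0}$ is nonincreasing and $M_*$ is independent of this trajectory. By reversibility the same holds for $F_{X_T}(M_0)$.

Each logarithm thus has conditional mean at least $-1$. Since $\mathsf P\{M_0\le M_*\}\ge1/N$, Jensen's inequality bounds the display below by $e^{-2}/N$.

On that event, one of the $T/h$ cells of $[0,T]$ attains the minimum over $[-T,2T]$ and over the other trajectories. Translate time to move this cell to the given one. By stationarity, each of these $T/h$ events has probability at most that in the statement. ∎

**Lemma 3.4.** *Consider best-state PAC designs with $\limsup d^{-1}\log N<\log(1/p)$. For large $d$ the following hold.*

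**(i)** *If $\beta\to\infty$, then $T>4T_\kappa$.*

**(ii)** *If $t_*$ is small enough, then with probability at least $1/3$ some late cell contains a minimizer lying in $[-s,s]^d$.*

**Proof.** The probability that some trajectory visits $[-s,s]^d$ by time $t$ is at most $N\,\mathsf P\{\zeta_s\le t\}^d$. By Lemma 3.1(v) and (ii), this vanishes for $t=4T_\kappa$ and for $t=2t_*$, respectively. The success probability is at least $1/2$. ∎

### 3.2 Last-state switching

**Proof of Proposition 2.1.** Take $\beta\eta=(1+\kappa)\Lambda$ and $T=t_{\rm mix}$. By Lemma 3.1(i), (iii),
$$\mathsf P\{X_T\notin[-a,a]^d\}\le de^{-\beta\eta(1-o(1))}+2de^{C\beta-\beta^2}\le\delta .$$
This gives the upper bound on $\mathcal C^{\rm last}$. Taking $\lceil L/\log2\rceil$ copies of the design for $\delta=1/2$ gives the upper bound on $\mathcal C^{\rm all}$.

For the lower bounds let $q=\mathsf P\{|\xi_T|>s\}\ge ce^{-\beta\eta}$. If $q\to0$, then $\beta\to\infty$ and $T>T_\kappa$ by Lemma 3.1(v). For $N=1$ the PAC requirement gives $dq\le2\delta$, hence $\beta\eta\ge\Lambda-C$, as required.

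For general $N$ it gives $NR\ge L$, where $R=-\log(1-(1-q)^d)$. If $q\ge d^{\kappa-1}$, then $R\le2\exp(-d^\kappa)$ and $N/L$ exceeds every power of $d$. Otherwise $\beta\eta\ge(1-\kappa)\log d-C$ and $R\le-\log q\le C\beta$, so $NT\ge LT_\kappa/(C\beta)$. Let $\kappa\downarrow0$. ∎

### 3.3 Best-state switching: moderate confidence

Throughout this subsection,
$$\Lambda=o(d),\qquad \log(NT)=O(\Lambda),\qquad \beta=O(\Lambda).$$
For PAC designs the third condition follows from the first two, by Lemma 3.4(i).

Call a probability *negligible* if it can be made $O(e^{-A\Lambda})$ for any prescribed $A$ by enlarging constants. Negligible terms may be summed over all cells and coordinates. By Lemma 3.1(i), off an event of negligible probability, every coordinate satisfies $g\le K_0:=C\Lambda/\beta$ on all of $[0,T]$.

We apply Lemma 3.2 with $\beta K=O(\Lambda)$ and $\omega=O(\Lambda)$. Its additive error is then negligible, and
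$$\gamma=O\big(\Lambda^2/d+\Lambda^{3/2}/d^{1/2}\big)=o(\Lambda).$$

**Lemma 3.5.** *Suppose that $\beta\eta\ge\log d+2\kappa\Lambda$, and define $t^\circ$ by $\mathsf P\{\zeta_0>t^\circ\}=e^{-\kappa\Lambda}/d$. The trajectories can be coupled with independent stationary trajectories $\bar X$ so that, for a constant $K$ and off an event of negligible probability,*
$$\Gamma(X)\ge\Gamma(\bar X)-K\ \text{ on }[0,T],\qquad \Gamma(X)\le\Gamma(\bar X)+K\ \text{ on }[t^\circ,T],$$
*and all coordinates of $X$ and $\bar X$ agree in absolute value after time $t_{\rm mix}$.*

**Proof.** For $y<m$ and large $\beta$,
$$\nu([-y,y])\le\min\{Cy,1-c\}\le\pi([-y,y]).$$
We may therefore arrange that $|\xi_0|\ge|\bar\xi_0|\wedge m$, and then use the order-preserving coupling. The last assertion follows from Lemma 3.1(iii).

Call a coordinate *exceptional* in a cell if $|\bar\xi_0|>m$, or if $g(\bar\xi)\ge\eta$ somewhere in the cell, or if the two copies have not met by time $t^\circ$. By Lemma 3.1(i) this has probability at most $3e^{-\kappa\Lambda}/d$. So $k$ or more coordinates are exceptional with probability at most $(3e^{-\kappa\Lambda})^k$, which is negligible for a large constant $k$.

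Every other coordinate has $g(\xi)\ge g(\bar\xi)$ in the cell, with equality after $t^\circ$. Each exceptional coordinate contributes a discrepancy of at most $K_0$, which is now $O(1)$. ∎

**Proof of Theorem 1.2: lower bound.**

*Step 1: inserting a trapped coordinate.* Let $q_j$ be the probability that a given coordinate is trapped on $Q_j^+$. Let $H_j\in\mathcal F$ be the event that some coordinate $i\le d/2$ is trapped on $Q_j^+$. The method fails on $H_j\cap\{\Delta_j<0\}$.

Let $K\ge0$ with $\beta K=O(\Lambda)$. For $i\le d/2$, replace coordinate $i$ of the trajectory containing $Q_j$ by an independent copy. This preserves the law, and it changes $\Delta_j$ by at most $2K_0$ off a negligible event. Up to a negligible term, therefore,
$$\mathsf P\{\Delta_j\le K+2K_0,\ i\text{ is the only coordinate}\le d/2\text{ trapped on }Q_j^+\}\ge q_j\,\mathsf P\{\Delta_j\le K,\ H_j^c\}.$$
The events on the left are disjoint in $i$ and contained in $H_j$. Sum over $i$, apply Lemma 3.2 on $H_j$, and sum over $j$ using (4). Since $\delta\ge e^{-\Lambda}$, the negligible terms can be absorbed, and
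$$\delta\ge e^{-o(\Lambda)}\sum_{j\text{ late}}\Big[\mathsf P\{\Delta_j\le K,\ H_j\}+dq_j\,\mathsf P\{\Delta_j\le K,\ H_j^c\}\Big].\tag{5}$$

*Step 2: the temperature must be low.* By Lemma 3.4(ii), $\sum_{j\text{ late}}\mathsf P\{\Delta_j\le0,\ H_j^c\}\ge1/3$. By Lemma 3.1(ii), $q_j\ge ce^{-\beta\eta}$. So (5) yields
$$\beta\eta\ge\Lambda-o(\Lambda).\tag{6}$$
Lemma 3.4(i) now gives $\log T\ge D\Lambda-o(\Lambda)$, which is the claim if $L=o(\Lambda)$. Passing to a subsequence, we may assume $L\ge c_0\Lambda$ with $c_0>0$. Then Lemma 3.5 applies for $\kappa<c_0/3$.

*Step 3: the run must be long.* By Lemma 3.1(v), $t^\circ\ge4T_\kappa$. We claim that
$$dq_j\ge\tfrac14e^{-\kappa\Lambda}\qquad\text{whenever }Q_j^+\subset[0,t^\circ+3T_\kappa].$$
For windows in $[0,4T_\kappa]$ this follows from Lemma 3.1(v). Any other such window lies in $[t,t+3T_\kappa]$ for some $t\in[T_\kappa,t^\circ]$. There $\mathsf P\{\zeta_0>t\}\ge e^{-\kappa\Lambda}/d$, and the trapping property applies.

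If $T\le t^\circ+2T_\kappa$, the claim covers every late cell. Then (5) gives $L\le\kappa\Lambda+o(\Lambda)$, a contradiction. Hence at least $NT_\kappa/h$ cells lie in $[t^\circ,t^\circ+2T_\kappa]$.

If such a cell contains a minimizer of $\Gamma(\bar X)$, then $\Delta_j\le2K$ by Lemma 3.5. So Lemma 3.3 gives $\mathsf P\{\Delta_j\le2K\}\ge ch/(NT)$, and (5) gives
$$\delta\ge e^{-\kappa\Lambda-o(\Lambda)}\,T_\kappa/T .$$
Use (6) and let $\kappa\downarrow0$ to obtain $\log T\ge D\Lambda+L-o(\Lambda)$. ∎

**Proof of Theorem 1.2: upper bound.** Take $N=1$, $\beta\eta=(1+2\kappa)\Lambda$ and $T=t_{\rm mix}e^{L+\kappa\Lambda}$. We omit negligible terms.

*Minimizers during burn-in.* Suppose that a minimizer lies in a cell meeting $[0,t_{\rm mix}]$. By Lemma 3.5, one of these cells then has $\bar\Delta_j\le K$, where $\bar\Delta_j$ is computed from $\bar X$. By Lemma 3.2 and (4), this has probability at most
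$$4e^{\gamma}\,\mathsf P\{\text{all minimizers of }\Gamma(\bar X)\text{ lie in }[0,2t_{\rm mix}]\}.$$
By mixing, the minima over the $n=\lfloor T/(3t_{\rm mix})\rfloor$ intervals $[3kt_{\rm mix},(3k+2)t_{\rm mix}]$ may be treated as i.i.d. The first is strictly smallest with probability at most $1/n$. This contribution is at most $e^{-L-\kappa\Lambda+o(\Lambda)}=o(\delta)$.

*Minimizers after burn-in.* In any other cell, a given coordinate leaves $(-a,a)$ with probability at most $\bar q=e^{-\beta\eta+o(\Lambda)}$. Replacing that coordinate by an independent copy gives
$$\mathsf P\{\Delta_j\le0,\ \text{coordinate }i\text{ leaves }(-a,a)\text{ in }Q_j\}\le\bar q\;\mathsf P\{\Delta_j\le2K_0\}.$$
By Lemma 3.2 and (4), the sum over $i$ and $j$ is at most $4e^\gamma d\bar q=o(\delta)$.

The design is therefore PAC. Let $\kappa\downarrow0$ sufficiently slowly. ∎

### 3.4 Best-state switching: high confidence

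When $\beta$ is proportional to $d$, the total thermal energy is of order one and has the large deviations of a $\chi^2$ sum.

**Lemma 3.6.** *Let $\beta/d\to b\in(0,\infty)$. Fix $0<u<1/(2b)$ and write $I_b(u)=I(2bu)$. Let $U$ be the sum of $g$ over all coordinates of a trajectory, or over all but one. The following bounds are uniform in $t$ and $x$.*

**(i)** *If $\mathsf P\{\zeta_a\le T\}\to\bar p>0$ and $[t,t+1]\subset[0,T]$, then $\mathsf P\{\min_{[t,t+1]}U\le u\}\le\bar p^{\,d}e^{-dI_b(u)+o(d)}$.*

**(ii)** *For $t\ge\beta^2$, $\ \mathsf P_x\{\min_{[t,t+1]}U\le u\}\le e^{-dI_b(u)+o(d)}$.*

**(iii)** *For $t\ge\beta^2$ and any product initial law, $\mathsf P\{U_t\le u\}\ge e^{-dI_b(u)-o(d)}\prod_i\mathsf P\{\zeta_a^i\le t-\beta^2\}$.*

**Proof.** Under $\pi$, the variable $\beta g$ converges in law to $\frac12\chi_1^2$. So $\pi(e^{-\theta\beta(g\wedge\eta)})\to(1+\theta)^{-1/2}$ for $\theta>0$. Note that $g\wedge\eta$ is nondecreasing in $|z|$.

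For (i), observe that $g\ge\eta$ before $\zeta_a$. At time $\zeta_a$ we have $|\xi|\ge\beta^{-1/4}$ except with probability $o(1)$. From there $|\xi|$ dominates a copy started from $\pi$ conditioned on $|z|\le\beta^{-1/4}$, a set of $\pi$-measure $1-o(1)$. Therefore
$$\mathsf Ee^{-\theta\beta g(\xi_t)}\le\bar p\,(1+\theta)^{-1/2}+o(1),\qquad t\le T.$$
For (ii), comparison with a start at $0$ and Lemma 3.1(iv) give the same bound without $\bar p$.

Chernoff's inequality now proves (i) and (ii) at fixed times, since $\sup_{\theta>0}[\frac12\log(1+\theta)-\theta bu]=I_b(u)$. To pass to intervals, apply (3) to a smooth function of $U$ equal to $1$ below $u$ and to $0$ above $u+\kappa$. Since $\|\nabla U\|^2\le2\ell U$, its image under $\mathcal L$ is at most $C_\kappa d\,\mathbf 1\{U\le u+\kappa\}$. Let $\kappa\downarrow0$.

For (iii), condition on the events in the product. By Lemma 3.1(iv), the variables $2\beta g(\xi^i_t)$ are then independent and converge in law to $\chi^2_1$, uniformly in $i$. The tilting proof of Cramér's lower bound applies. Indeed, it uses only the expectations of $y^ke^{-\theta y}$ for $k=0,1,2$, and these functions are bounded and continuous on $[0,\infty)$. ∎

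**Proof of Theorem 1.3: upper bound.** Fix $w>0$ and $0<b<w/E$. Take $N=1$, $\beta=bd$ and $T=e^{wd}$. Choose $u$ slightly larger than $r(w)/(2b)$, and then $w_1$ with $I_b(u)<w_1<w$.

Observe a stationary stretch of length $e^{w_1d}$ at multiples of $\beta^2$. With probability tending to one, at least half of the observed states lie in $[-a,a]^d$. From each such state, Lemma 3.6(iii) gives probability at least $e^{-dI_b(u)-o(d)}$ that $\Gamma\le u$ at the next observation. So the stretch reaches $\{\Gamma\le u\}$ with probability tending to one. Using $d^2$ such stretches and mixing, our trajectory reaches this set except with probability $e^{-cd^2}$.

If $u<\eta$, the method then succeeds. If $u>\eta$, failure requires a unit interval in which some coordinate has $g\ge\eta$ and the sum over the others falls to $u-\eta$. These two events are independent. After $t_{\rm mix}$ the first has probability at most $e^{-\beta\eta+o(d)}$. By Lemma 3.6(i), the failure probability is at most
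$$\big(t_{\rm mix}+Te^{-\beta\eta}\big)\,e^{-dI_b(u-\eta)+o(d)}+e^{-cd^2}.$$
As $u\downarrow r(w)/(2b)$, its exponent tends to $\psi(b\eta,w)$. Optimizing over $b$ gives the bound $\Psi^{-1}(\lambda)$ for finite $\lambda$.

For $\lambda=\infty$ take $w>w^\star$. Then $b$ and $u$ can be chosen with $u<\eta$, and $\lceil L/\log2\rceil$ trajectories suffice.

Finally let $0<p'<p$. With probability at least $(p')^d$, a trajectory starts in $[-s',s']^d$ for a suitable fixed $s'<s$. At sufficiently low temperature it then reaches $\{\Gamma<\eta\}$ in time $O(\log d)$ with probability at least $1/2$. Taking $N=\lceil2L/(p')^d\rceil$ gives the bound $\log(1/p)$. ∎

**Proof of Theorem 1.3: lower bound and temperature.** Consider PAC designs with $NT\le e^{wd}$, where $0<w<\log(1/p)$. Passing to subsequences, assume that all limits below exist. Put $b=\lim\beta/d$ and $w_T=\lim d^{-1}\log T$. By Lemma 3.4(i), $bE\le w_T\le w$. We will show that
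$$b>0\qquad\text{and}\qquad\lambda\le\psi(b\eta,w).\tag{7}$$
This gives $\lambda\le\Psi(w)$, which is the lower bound. If $\lambda=\infty$, it also gives $r(w)\le2b\eta\le2w/D$. Letting $w\downarrow w^\star$ then yields $b=w^\star/E$, which is the assertion on temperature.

Write $U=\Gamma-g(x_1)$.

*Step 1: $b>0$.* Suppose that $\beta=o(d)$. By Lemma 3.1(i), (ii), there is a constant $K$ with two properties. At any fixed time, $g(\xi)\le K$ with probability at least $9/10$. On any late window, a coordinate is trapped and has $g\le K$ with probability at least $ce^{-\beta\eta}$.

A minimizing index for $U$ is independent of the first coordinates. Hence $\min\Gamma\le\min U+K$ with probability at least $9/10$. Define $\Delta_j'$ using $U$. Together with Lemma 3.4(ii), we get $\sum_{j\text{ late}}\mathsf P\{\Delta'_j\le K\}\ge1/5$. Lemma 3.2 with $\omega=(w+1)d$ then gives
$$\sum_{j\text{ late}}\mathsf P\{\Delta_j'\le-2K\}\ge ce^{-C\beta}.$$
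If $\Delta_j'\le-2K$ and the first coordinate is trapped with $g\le K$ on $Q_j^+$, then $\Delta_j<0$ and the method fails. By independence and (4), $\delta\ge ce^{-C\beta}=e^{-o(d)}$. This contradicts $\lambda>0$.

*Step 2: the effective work.* Let $\bar p=\lim\mathsf P\{\zeta_a\le T\}$ and $\bar w=\lim d^{-1}\log(NT\bar p^{\,d})$. We claim that $\bar p>0$ and $w_T\le\bar w\le w$.

Call a coordinate *stranded* if $\zeta_a>T$. The probability that a coordinate is stranded and visits $[-s,s]$ during $[t,t+1]\subset[0,T]$ tends to zero uniformly in $t$. For $t\ge T_\kappa$ this is the trapping property. For $t<T_\kappa$ it follows from Lemma 3.1(iv), (v).

Fix $\theta\in(0,1)$. Since $NT\,2^d\,o(1)^{\theta d}\to0$, with probability tending to one no trajectory ever has $\theta d$ stranded coordinates in $[-s,s]$ at the same time. Success then requires a trajectory with fewer than $\theta d$ stranded coordinates. Thus
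$$N\binom d{\lceil\theta d\rceil}(\bar p+o(1))^{d-\lceil\theta d\rceil}\ge\tfrac13 .$$
Letting $\theta\downarrow0$ proves the claim.

*Step 3: an isolated dip in the wrong basin.* If $r(\bar w)\le2b\eta$, then $\psi(b\eta,w)=\infty$ and (7) holds. Otherwise choose $u$ slightly smaller than $r(\bar w)/(2b)$, and $\kappa$ so small that $u'=u-\eta-\kappa>0$. Then $I_b(u)>\bar w\ge w_T$. For trajectory $n$ and time $t$, let $F_{n,t}$ be the event that:

- (a) $U\le u'$ at $(n,t)$;
- (b) $U>u$ on all other trajectories, and on trajectory $n$ outside $(t-\beta^2,t+\beta^2)$;
- (c) the first coordinate of trajectory $n$ is trapped on $[t-\beta^2,t+\beta^2]$ and has $g\le\eta+\kappa$ at time $t$.

On $F_{n,t}$ all minimizers lie in this interval, so the method fails. These events are disjoint as $n$ varies and $t$ ranges over a grid of spacing $\beta^2$.

Suppose that $\mathsf P\{\zeta_a\le t-\beta^2\}\to\bar p$. By Lemma 3.6(iii), event (a) has probability at least $\bar p^{\,d}e^{-dI_b(u')-o(d)}$. Given (a), event (b) has probability $1-o(1)$, for the following reasons.

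- The other trajectories reach level $u$ with probability at most $e^{d(\bar w-I_b(u))+o(d)}$, by Lemma 3.6(i).
- Trajectory $n$ reaches level $u$ after $t+\beta^2$ with conditional probability at most $e^{d(w_T-I_b(u))+o(d)}$, by Lemma 3.6(ii).
- By the strong Markov property, the probability that it reaches level $u$ by time $t-\beta^2$ and then satisfies (a) is at most $T\bar p^{\,d}e^{-dI_b(u)-dI_b(u')+o(d)}$. This is of smaller order than the probability of (a).

Event (c) is independent of (a) and (b). Let $\mathcal T$ be an interval on which the supposition above holds uniformly and (c) has probability at least $q$. Then
$$\delta\ge q\,N\,|\mathcal T|\,\bar p^{\,d}\,e^{-dI_b(u')-o(d)}.\tag{8}$$

*Step 4: two choices of $\mathcal T$.* Define $t'$ by $\mathsf P\{\zeta_a>t'\}=1/d$, and set $T'=\min\{t',T-3T_\kappa\}$. By Lemmas 3.1(v) and 3.4(i), $T'\ge T_\kappa$. We have $\mathsf P\{T'<\zeta_a\le T\}\to0$, by the definition of $t'$ or by trapping. Moreover $\mathsf P(V_{T'})\ge1/(2d)$. So (8) applies with
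$$\mathcal T=[T'+T_\kappa,\ T'+2T_\kappa],\qquad q=1/(4d).$$

If $w_T>bE$, we may instead take $\mathcal T=[T/2,3T/4]$, which lies far beyond $t_{\rm mix}$. There, by Lemma 3.1(iii), (vi),
$$\mathsf P(V_{t-\beta^2})\ge\pi\{|z|\ge m\}-O(e^{-A\beta}),$$
so (8) applies with $q=ce^{-\beta\eta}$.

Take the better choice, and let $\kappa\downarrow0$ and $u\uparrow r(\bar w)/(2b)$. This gives
$$\lambda\le\min\{b\eta,\ w_T-bE\}+I(r(\bar w)-2b\eta)-\bar w .$$
By the monotonicity of (2), the right side is at most $\psi(b\eta,w)$. This proves (7). ∎

## 4 Conclusions

For objectives of Rastrigin type, objective values recorded before quenching identify the correct basin poorly unless the work is exponential in the dimension. The best-state rule therefore loses the confidence amplification that restart normally provides, and it pays a further price for admitting states from the burn-in period. Quenching each terminal state before comparing removes both losses, at a cost of $O(\log(d/\varepsilon))$ per trajectory.

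The results concern constant temperature, continuous time and separable objectives. The shift in Lemma 3.2 rests on a Lipschitz gradient and a lower bound on its norm, so we expect the mechanism to be more general. We have not proved sharp exponents for coupled objectives.

## A Scalar estimates

**Proof of Lemma 3.1.** The assumptions give $cz^2\le g(z)\le Cz^2$. We use the comparison principle for one-dimensional diffusions throughout.

**(i)** The function $f=e^{(1-\kappa)\beta g}$ satisfies $\mathcal Lf\le\ell f$ and $\pi(f)\le C_\kappa$. So (3) gives the stationary bound. If $\nu$ is supported in $[-R,R]$, then $|\xi|$ is dominated by a copy started from $\pi$ conditioned on $|z|\ge R$. That law has density at most $e^{C\beta}$ with respect to $\pi$, which gives the first bound.

**(ii)** On the event $|\xi_0|\ge m$, the process $|\xi|$ dominates the stationary diffusion reflected in $[0,m]$. The latter lies in $[(s+m)/2,m]$ with probability at least $ce^{-\beta\eta}$. The drift is positive on $(s,m)$. So from beyond $(s+m)/2$ the process stays trapped for unit time whenever $\sqrt{2\bar\varrho}\,B$ has oscillation less than $(m-s)/2$. The second claim follows from $\nu\{\pm s\}=0$ and the bound $\varrho\le\bar\varrho$.

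**(iii)** By symmetry after $\zeta_0$,
$$\mathsf P_\pi\{\zeta_0>t\}=\mathsf E_\pi[\operatorname{sgn}\xi_0\operatorname{sgn}\xi_t]\le e^{-\mathsf{gap}\,t}.$$
The domination used in (i) gives the second bound.

**(iv)** The function
$$f(z)=\beta\int_s^z\!\int_s^y e^{\beta(g(y)-g(y'))}\,dy'\,dy$$
satisfies $\mathcal Lf=1$ and $0\le f\le\beta m^2/2$ on $[0,m]$. So the mean exit time from $(0,m)$ is at most $\beta m^2/2$. From $z\in[0,s)$ the exit is at $m$ with probability $\int_0^ze^{\beta g}/\int_0^me^{\beta g}$, which vanishes locally uniformly. This proves the first claim. Coupling with a stationary copy proves the second.

**(v)** Consider the diffusion reflected in $[s,\infty)$. Its invariant law $\pi'$ concentrates at $m$, with mass tending to $1/2$ on each side. Apply (3) to $f=e^{(1-\kappa')\beta(g-g(s))}$ with $\kappa'E<\kappa$. There is no boundary term, since $f'(s)=0$. Under $\pi'$, the probability of hitting $s$ by time $4T_\kappa$ is therefore $O(T_\kappa e^{-(1-\kappa')\beta E})=o(1)$.

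The process started at $m$ lies between two copies started from $\pi'$ conditioned on either side of $m$. Both initial laws have density at most $3$ with respect to $\pi'$. This proves the two claims under $\mathsf P_m$.

From $z\in(s,m)$ the process reaches $m$ before $s$ with probability $\int_s^ze^{\beta g}/\int_s^me^{\beta g}\to1$. From $z\ge m$ it must do so. This gives the claim under $\nu$.

**(vi)** By (i) there is $R=R(A)$ such that $|\xi|\le R$ on $[t,t+T_\kappa]$, except with probability $O(e^{-A\beta})$. From $z\in[m,R]$ the mean time to reach $m$ is
$$\beta\int_m^z\!\int_y^\infty e^{\beta(g(y)-g(y'))}\,dy'\,dy\le C_R\,\beta e^{\beta E'}.$$
By the proof of (iv), the same bound holds for the mean time to reach $\{0,m\}$ from $[0,m]$. Hence each subinterval of length $2C_R\beta e^{\beta E'}$ that begins in $[0,R]$ contains a visit to $\{0,m\}$ with conditional probability at least $1/2$. Since $E-\kappa>E'$, there are exponentially many such subintervals. ∎

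## B Rastrigin objective

Let $g(z)=10+z^2-10\cos2\pi z$. From [KM, Appendix A], $s\approx0.5025$, $m\approx0.9950$, $\eta\approx0.99496$ and $E\approx19.2563$. It remains to check three conditions.

**Non-degeneracy.** At a degenerate critical point, $\cos2\pi z=-1/(20\pi^2)$. Then $|z|=10\pi|\sin2\pi z|\in(31.41,31.42)$. But $\cos2\pi z<-0.8$ on that interval.

**Uniqueness of $m$.** The function $g$ increases on $[m,1]$, and $g(z)\ge z^2>\eta$ for $z\ge1$.

**Depth of the outer wells.** Suppose that $m\le y\le z$ and $g(y)-g(z)>19$. Then $\cos2\pi z-\cos2\pi y>1.9$, which forces $y>1.4$ and $z-y>0.39$. Hence $z^2-y^2>1$ and $g(y)-g(z)<19$, a contradiction. So $E'\le19<E$. ∎
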